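\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Lg}{\mathcal{L}}
\newcommand{\UR}{\mathrm{UR}}
\newcommand{\NX}{\mathrm{NX}}
\newcommand{\mk}[1]{\langle #1\rangle}

\title{A Short Proof of the Observer Criterion for Current-State Opacity
under Dynamic Information Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is current-state opaque if an eavesdropper can never be certain that
its present state is secret. Under the dynamic information release mechanism
(DIRM) of Hou, Yin and Li, some events stay hidden until the system visits a
release state. These authors proved that opacity of a finite deterministic
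automaton can be read from a structure called the DIRM-observer, under their
standing assumption that no event is released at the instant it occurs. We give
a short, self-contained proof of this theorem, for the same observer and under
the same assumption. The proof rests on one explicit formula for the observation
history. We also show by an example that the assumption cannot simply be deleted,
and give a linear-size transformation that enforces it without changing whether
the system is opaque.

\medskip\noindent
\emph{Keywords:} Discrete-Event Systems, Opacity, Orwellian Observation,
Subset Construction
\end{abstract}

\section{Introduction}

A system that publishes part of its behavior may give away more than it intends.
Opacity rules this out by asking that whatever an intruder sees has an innocent
explanation; see \cite{Yin} for a recent survey in the setting of discrete-event
systems. How opacity is verified depends on what the intruder sees, and Bryans
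et al.\ \cite{BKMR} distinguish three kinds of observation.
\begin{itemize}
\item Static observation: each event is always visible or always hidden.
Current-state opacity is then decided by the subset construction \cite{RS,CL}.
\item Dynamic observation: visibility may depend on the past, as with the masks
of Cassez, Dubreil and Marchand \cite{CDM}.
\item Orwellian observation: a hidden event may be disclosed later. In the model
of Mullins and Yeddes \cite{MY}, a downgrading event discloses the whole past.
B\'erard and Mullins \cite{BM} treat all observations computed by finite
transducers.
\end{itemize}

The dynamic information release mechanism (DIRM) of Hou, Yin and Li \cite{HYL}
is of the third kind. Disclosure is partial, it is triggered by states, and the
intruder remembers every intermediate observation. The main result of that
paper, \cite[Theorem~2]{HYL}, characterizes current-state opacity by the
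reachable states of the DIRM-observer. It holds under the standing assumption
that no event is released at the instant it occurs.

The proof in \cite{HYL}, the only one we know of, uses five intermediate
results.\footnote{Numbering and comparisons refer to the arXiv version of
\cite{HYL}. We have not consulted the journal version.}
Two of them transfer opacity to an augmented system. The other three compare the
components of the observer with observation histories, through an induction with
four cases, a backward argument, and a second induction with cases. Our proof
avoids tracking the history event by event. The contributions are the following.
\begin{itemize}
\item First, we write the history of a string in closed form. Counting released
events in this formula shows that a history carries exactly the same information
as a certain pair of words (Lemma~\ref{lem:history}).
\item Second, we observe that the DIRM-observer applies ordinary subset
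constructions to these two words (Lemma~\ref{lem:observer}). The theorem follows
at once, and no result of \cite{HYL} is used.
\item Finally, we examine the standing assumption, which \cite{HYL} adopts as
being without loss of generality. The criterion can fail without it, and we
supply a reduction that justifies it. This part is not needed for the proof of
the theorem.
\end{itemize}

The augmented system, the high-level and low-level views, and the observer are
due to \cite{HYL}. So is the observation that visits to release states can be
ignored when nothing is pending, which we reprove. The idea of cutting a string
at its last release comes from Mullins and Yeddes
\cite[Proposition~2 and Theorem~1]{MY}. In their model the part before the cut is
disclosed entirely, whereas here we must determine how much of it a history
reveals. Labelling transitions by what they show is a standard device.

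Section~\ref{sec:pre} recalls the model, and Section~\ref{sec:label} describes
histories. Section~\ref{sec:ver} proves the theorem. Section~\ref{sec:imm} treats
immediate release, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}

Let $G=(X,\Sigma,\delta,x_0)$ be a finite deterministic automaton with a partial
transition function. We write $\delta(s)$ for the state reached from $x_0$ by the
string $s$, and $\Lg(G)$ for the set of strings for which this state is defined.
The empty string is $\epsilon$. The alphabet is the disjoint union of the
observable events $\Sigma_o$, the unobservable events $\Sigma_{uo}$ and the
releasable events $\Sigma_r$. The projection $P$ erases all events outside
$\Sigma_o$, and the projection $Q$ erases all events outside
$\Sigma_o\cup\Sigma_r$. We are also given secret states $X_S\subset X$ and
release states $X_r\subseteq X$.

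\subsection{Current-State Opacity under the DIRM}

Write $s\in\Lg(G)$ as $s=s's''$, where $s'$ is the longest prefix with
$\delta(s')\in X_r$, or $s'=\epsilon$ if there is no such prefix. The \emph{DIRM
projection} and the \emph{history} of $s$ are
\[
P_R(s)=Q(s')P(s''),\qquad H_R(s)=\{P_R(t): t\text{ is a prefix of }s\}.
\]

\begin{definition}[{\cite[Definition~3]{HYL}}]\label{def:opacity}
The system $G$ is \emph{current-state opaque} with respect to $X_S$ and $X_r$ if
for every $s\in\Lg(G)$ there is $t\in\Lg(G)$ with $H_R(t)=H_R(s)$ and
$\delta(t)\notin X_S$.
\end{definition}

Throughout Sections~\ref{sec:label} and~\ref{sec:ver} we make the standing
assumption of \cite[Remark~1]{HYL}:
\begin{equation}\label{A}
\delta(s\sigma)\notin X_r\quad\text{whenever } s\sigma\in\Lg(G)
\text{ and }\sigma\in\Sigma_r. \tag{A}
\end{equation}

\section{Labelling the System with the Release Information}\label{sec:label}

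\subsection{The Augmented System and Its Labels}

The augmented system $\tilde G=(\tilde X,\Sigma,\tilde\delta,\tilde x_0)$ of
\cite{HYL} adds a flag for pending events. It starts at $\tilde x_0=(x_0,N)$, and
whenever $\delta(x,\sigma)$ is defined it has the transition
\[
\tilde\delta((x,b),\sigma)=
\begin{cases}
(\delta(x,\sigma),Y)&\text{if }\sigma\in\Sigma_r,\text{ or if }
   b=Y\text{ and }x\notin X_r,\\
(\delta(x,\sigma),N)&\text{otherwise.}
\end{cases}
\]
Here $\tilde X\subseteq X\times\{N,Y\}$ is the set of reachable pairs. Clearly
$\Lg(\tilde G)=\Lg(G)$. Put
\[
\tilde X_r=\tilde X\cap(X_r\times\{Y\}),\qquad
\tilde X_S=\tilde X\cap(X_S\times\{N,Y\}).
\]

We give each transition $\tilde x\xrightarrow{\sigma}\tilde x'$ of $\tilde G$ the
\emph{label}
\[
Q(\sigma)\ \text{ if }\tilde x'\notin\tilde X_r,\qquad
\mk{Q(\sigma)}\ \text{ if }\tilde x'\in\tilde X_r.
\]
The symbols $\mk{c}$ are new letters, called \emph{marks}. By \eqref{A}, only
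$c\in\Sigma_o\cup\{\epsilon\}$ occurs. Note that $\mk{\epsilon}$ is a letter and
not the empty word. The labels along the run of $s\in\Lg(G)$ spell its
\emph{transcript}, which factors uniquely as
\begin{equation}\label{eq:transcript}
\lambda(s)=v_0\mk{c_1}v_1\cdots\mk{c_k}v_k,\qquad
k\ge0,\quad v_i\in(\Sigma_o\cup\Sigma_r)^*.
\end{equation}
We cut it after the last mark and put
\[
w_s=v_0\mk{c_1}\cdots v_{k-1}\mk{c_k},\qquad z_s=P(v_k),
\]
with $w_s=\epsilon$ when $k=0$.

\subsection{Histories in Closed Form}

\begin{lemma}\label{lem:history}
Assume \eqref{A}. For $s,t\in\Lg(G)$, we have $H_R(s)=H_R(t)$ if and only if
$(w_s,z_s)=(w_t,z_t)$.
\end{lemma}

\begin{proof}
We show that $H_R(s)$ and $(w_s,z_s)$ can be computed from each other. In the
notation of \eqref{eq:transcript}, let $p_0=\epsilon$ and
$p_{i+1}=p_iv_ic_{i+1}$ for $i<k$.

By the definition of the flag, a step of the run is marked exactly when it is the
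first entry into $X_r$ after some occurrence of a releasable event. Hence each of
$v_0,\dots,v_{k-1}$ contains a releasable event. Also, no releasable event occurs
between the last mark (the start, if $k=0$) and a later visit to $X_r$, so
$P_R(s)=p_kP(v_k)$. Apply this last identity to all prefixes of $s$. Their
transcripts are exactly the prefixes of $\lambda(s)$, so
\begin{equation}\label{eq:history}
H_R(s)=H_0\cup\dots\cup H_k,\qquad
H_i=\{p_iy: y\text{ is a prefix of }P(v_i)\}.
\end{equation}
This expression depends only on $(w_s,z_s)$.

Conversely, all words in $H_i$ contain the same number of releasable events, and
this number increases strictly with $i$. Grouping the words of $H_R(s)$ by this
number therefore recovers $H_0,\dots,H_k$. The shortest and longest words of
$H_i$ give $p_i$ and $P(v_i)$, and in particular $z_s$. For $i<k$, cancelling
$p_i$ from $p_{i+1}$ gives $v_ic_{i+1}$. The image of this word under $P$ is
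$P(v_i)c_{i+1}$, which gives $c_{i+1}$ and then $v_i$. Thus $w_s$ is recovered
too.
\end{proof}

\begin{example}
Let $a\in\Sigma_o$ and $h\in\Sigma_r$. The history $\{\epsilon,a,haa,haaa\}$
splits into $H_0=\{\epsilon,a\}$ and $H_1=\{haa,haaa\}$. So $P(v_0)=a$ and
$v_0c_1=haa$, which forces $c_1=a$. Hence $w_s=ha\mk{a}$ and $z_s=a$.
\end{example}

\section{Verification of Opacity by the DIRM-Observer}\label{sec:ver}

We first recall the observer of \cite{HYL}. For an event $\sigma$ enabled at
$\tilde x$, with target $\tilde x'$, the high-level and low-level views are
defined by
\[
\sigma\in\mathcal O(\tilde x)\iff
\sigma\in\Sigma_o\cup\Sigma_r\text{ or }\tilde x'\in\tilde X_r,\qquad
\sigma\in\mathcal O_L(\tilde x)\iff
\sigma\in\Sigma_o\text{ or }\tilde x'\in\tilde X_r.
\]
For $q\subseteq\tilde X$, let $\UR(q)$ be the closure of $q$ under transitions
with $\sigma\notin\mathcal O(\tilde x)$, and let $\UR_L(q)$ be its closure under
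transitions with $\sigma\notin\mathcal O_L(\tilde x)$. Writing
$\tilde\delta(q,\sigma)$ for the set of $\sigma$-successors of $q$, put
\[
\NX_\sigma(q)=\tilde\delta(q,\sigma)\setminus\tilde X_r,\qquad
\NX_{\sigma,r}(q)=\tilde\delta(q,\sigma)\cap\tilde X_r,\qquad
\NX_r(q)=\bigcup_{\sigma\in\Sigma_{uo}}\NX_{\sigma,r}(q).
\]
The \emph{DIRM-observer} starts at
$(\tilde x_0,\UR(\{\tilde x_0\}),\UR_L(\{\tilde x_0\}))$. Whenever
$\tilde x'=\tilde\delta(\tilde x,\sigma)$ is defined, it moves on $\sigma$ from
$(\tilde x,\hat q,q)$ to $(\tilde x',\hat q',q')$, where
\[
\hat q'=\begin{cases}
\hat q&\text{if }\sigma\notin\mathcal O(\tilde x),\\
\UR(\hat q_{mid})&\text{if }\sigma\in\mathcal O(\tilde x),
\end{cases}
\qquad
q'=\begin{cases}
q&\text{if }\sigma\notin\mathcal O_L(\tilde x),\\
\UR_L(\NX_\sigma(q))&\text{if }\sigma\in\mathcal O_L(\tilde x),\
   \tilde x'\notin\tilde X_r,\\
\UR_L(\hat q_{mid})&\text{if }\tilde x'\in\tilde X_r,
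\end{cases}
\]
and
\[
\hat q_{mid}=\begin{cases}
\NX_\sigma(\hat q)&\text{if }\sigma\in\Sigma_o\cup\Sigma_r,\
   \tilde x'\notin\tilde X_r,\\
\NX_r(\hat q)&\text{if }\sigma\in\Sigma_{uo},\ \tilde x'\in\tilde X_r,\\
\NX_{\sigma,r}(\hat q)&\text{if }\sigma\in\Sigma_o\cup\Sigma_r,\
   \tilde x'\in\tilde X_r.
\end{cases}
\]
Let $f(s)$ be the state reached by $s$, and let $X_3(f(s))$ be its third
component. The set of reachable states is $X_{obs}=\{f(s):s\in\Lg(G)\}$.

We compare the observer with the two subset constructions given by our labels.
Let $\Delta(q,w)$ be the set of end states of paths of $\tilde G$ that start in
$q$ and whose labels spell $w$. Let $\Delta_L(q,z)$ be the union of the sets
$\Delta(q,v)$ over all $v\in(\Sigma_o\cup\Sigma_r)^*$ with $P(v)=z$. Labels have
length at most one, so cutting paths gives
$\Delta(\Delta(q,w),w')=\Delta(q,ww')$, and likewise for $\Delta_L$. If $w$ is
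empty or ends in a mark, the definitions give
\begin{equation}\label{eq:paths}
\Delta_L(\Delta(\{\tilde x_0\},w),z)
=\{\tilde\delta(t): t\in\Lg(G),\ (w_t,z_t)=(w,z)\}.
\end{equation}

\begin{lemma}\label{lem:observer}
Assume \eqref{A}. For every $s\in\Lg(G)$, we have
$X_3(f(s))=\Delta_L(\Delta(\{\tilde x_0\},w_s),z_s)$.
\end{lemma}

\begin{proof}
Let $\ell$ be the label of a transition $\tilde x\xrightarrow{\sigma}\tilde x'$.
Then $\sigma\notin\mathcal O(\tilde x)$ means $\ell=\epsilon$, and
$\sigma\notin\mathcal O_L(\tilde x)$ means $\ell\in\Sigma_r\cup\{\epsilon\}$. So
$\UR=\Delta(\cdot,\epsilon)$, $\UR_L=\Delta_L(\cdot,\epsilon)$ and
$\UR_L\circ\UR=\UR_L$. The operators $\NX_\sigma$, $\NX_r$ and $\NX_{\sigma,r}$
in the update follow one transition labelled $\sigma$, $\mk{\epsilon}$ and
$\mk{\sigma}$ respectively, and in each case this label is $\ell$. By
construction, $\hat q$ is always closed under $\UR$ and $q$ under $\UR_L$. The
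update therefore reads
\[
\hat q'=\Delta(\hat q,\ell),\qquad
q'=\begin{cases}
\Delta_L(\hat q',\epsilon)&\text{if $\ell$ is a mark},\\
\Delta_L(q,P(\ell))&\text{otherwise.}
\end{cases}
\]
Hence just after the last mark of $s$ (at the start, if there is none) we have
$\hat q=\Delta(\{\tilde x_0\},w_s)$ and $q=\Delta_L(\hat q,\epsilon)$. The
remaining steps apply $\Delta_L(\cdot,P(v_k))$ to $q$, and $P(v_k)=z_s$.
\end{proof}

\begin{theorem}[{Hou, Yin and Li \cite[Theorem~2]{HYL}}]\label{thm:main}
Assume \eqref{A}. The system $G$ is current-state opaque with respect to $X_S$
and $X_r$ if and only if $X_3(x_{obs})\nsubseteq\tilde X_S$ for every
$x_{obs}\in X_{obs}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:observer}, equation~\eqref{eq:paths} and
Lemma~\ref{lem:history}, every $s\in\Lg(G)$ satisfies
\[
X_3(f(s))=\{\tilde\delta(t):t\in\Lg(G),\ H_R(t)=H_R(s)\}.
\]
Moreover, $\tilde\delta(t)\notin\tilde X_S$ if and only if
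$\delta(t)\notin X_S$. So $X_3(f(s))\nsubseteq\tilde X_S$ is exactly the
condition that Definition~\ref{def:opacity} imposes on $s$.
\end{proof}

\begin{remark}\label{rem:complexity}
Let $n=|\tilde X|\le2|X|$. The observer has at most $n4^n$ states, as noted in
\cite{HYL}. Under \eqref{A}, the criterion can also be checked by two successive
searches over at most $2^n$ sets each. Indeed, by Lemma~\ref{lem:observer} the
sets $X_3(x_{obs})$ are exactly the nonempty sets of the form \eqref{eq:paths}.
The first search lists the sets $\Delta(\{\tilde x_0\},w)$, and records the
initial one and those entered by a mark. The second starts from the
$\UR_L$-closures of all recorded sets and repeatedly applies
$\Delta_L(\cdot,\sigma)$ for $\sigma\in\Sigma_o$. The system is opaque if and only
if the second search meets no nonempty subset of $\tilde X_S$. This is an
analogue of \cite[Theorem~2]{MY}, where full disclosure allows the search to
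restart from single states.
\end{remark}

\section{Systems with Immediate Release}\label{sec:imm}

The observer is still defined when \eqref{A} fails, but it may then give the
wrong answer.

\begin{example}
Let $h\in\Sigma_r$ and $u\in\Sigma_{uo}$, and let $G$ consist of the paths
\[
0\xrightarrow{h}1,\qquad 0\xrightarrow{u}2\xrightarrow{h}3\xrightarrow{u}4,
\]
with $x_0=0$, $X_r=\{1,4\}$ and $X_S=\{1\}$. Only the string $h$ ends in a secret
state, and $H_R(h)=\{\epsilon,h\}=H_R(uhu)$. So $G$ is opaque. However,
$X_3(f(h))=\{(1,Y)\}\subseteq\tilde X_S$.
\end{example}

The remedy is to delay each immediate release by one silent step. Given any $G$,
form $G^\circ$ as follows. For each $x\in X_r$, add a state $x^\circ$ that is
secret and is not a release state. Redirect to $x^\circ$ all transitions that
enter $x$ on a releasable event, and add $x^\circ\xrightarrow{\tau}x$, where
$\tau$ is a new unobservable event. Then $G^\circ$ satisfies \eqref{A} and has at
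most $2|X|$ states.

\begin{proposition}
Whether or not $G$ satisfies \eqref{A}, it is current-state opaque if and only if
$G^\circ$ is. Thus Theorem~\ref{thm:main}, applied to $G^\circ$, decides opacity
of $G$.
\end{proposition}

\begin{proof}
Inserting $\tau$ after every redirected transition turns $s\in\Lg(G)$ into a
string $s^\circ\in\Lg(G^\circ)$ with the same end state and the same DIRM
projection. Every other string of $G^\circ$ has the form $s^\circ\sigma$ with
$\sigma\in\Sigma_r$. Such a string ends in a new, secret state and satisfies
$P_R(s^\circ\sigma)=P_R(s^\circ)$. Taking prefixes gives $H_R(s^\circ)=H_R(s)$
and $H_R(s^\circ\sigma)=H_R(s)$. So the set of all histories is the same in both
systems, and so is the set of histories of strings that end in non-secret states.
Opacity says precisely that these two sets are equal.
\end{proof}

\section{Conclusion}\label{sec:con}

When no event is released immediately, a DIRM history amounts to the transcript
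up to the last release together with the observable events since then. The
DIRM-observer computes the states consistent with this pair of words, which
proves the theorem of Hou, Yin and Li. Systems with immediate release reduce to
this case. Since Lemma~\ref{lem:history} does not mention the secret, it may also
help with initial-state and $K$-step opacity under the DIRM, which \cite{HYL}
proposes for further study.

\end{document}
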